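# Minimax rates of wavelet density estimation under three notions of negative dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax $L^p$ risk ($1\le p<\infty$) for a density supported in the unit cube and lying in a ball of $B^s_{r,q}(\mathbb R^d)$, $s>d/r$, when the sample is negatively dependent. For small $p$, the rate is $n^{-s/(2s+2d)}$ under negative orthant dependence and $n^{-s/(2s+d+1)}$ under negative association. Under negative regression, with a positive joint density if $d\ge2$, it is the independent-sample rate $n^{-s/(2s+d)}$. We find the exact order for every $p$ except at most two critical values, where a logarithmic gap remains. Under negative association with $d\geq2$, a third regime lies between the dense and sparse ones. The result for negative regression rests on Bernstein and Rosenthal inequalities for sums of arbitrary, not necessarily monotone, functions.

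**Keywords:** Wavelet estimator; Minimax rate; Negative dependence; Negative regression; Bernstein inequality; Besov space

## 1 Introduction

Real random variables $Y_1,\dots,Y_n$ are negatively dependent when, for all real $y_i$,

$$\mathbf P(Y_i\le y_i\ \forall i)\le\prod_i\mathbf P(Y_i\le y_i),\qquad \mathbf P(Y_i> y_i\ \forall i)\le\prod_i\mathbf P(Y_i> y_i).$$

We consider samples $X_1,\dots,X_n$ in $I^d$, where $I$ is an open interval. Vectors are compared coordinatewise, monotonicity is meant in the weak sense, and $X_S=(X_i)_{i\in S}$. Three classical notions [3, 12, 15, 18] are used in the following form.

* **ND** (negative orthant dependence). For all $x_1,\dots,x_n\in\mathbb R^d$, the indicators $\mathbf 1\{X_i>x_i\}$ are negatively dependent, and so are the indicators $\mathbf 1\{X_i\le x_i\}$. For $d=1$ this is the definition above.
* **NA** (negative association). $\operatorname{Cov}(F(X_S),G(X_{S'}))\le0$ for disjoint $S,S'$ and bounded increasing $F,G$. This implies ND.
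* **NR** (negative regression). For every $S$ and $j\notin S$, the conditional law of $X_j$ given $X_S=x$ is stochastically decreasing in $x$, on a set carrying the law of $X_S$. If $d\ge2$, we also require a joint density that is positive on $I^{nd}$.

Independent variables, Gaussian variables with nonpositive correlations, and independent log-concave variables conditioned on their sum are NR with $d=1$. The usual definition of negative regression asks for more, with blocks in place of $X_j$. Even that stronger property neither implies NA nor follows from it [23].

Donoho et al. [10] established the wavelet theory for independent samples; see also [8]. Extensions to ND or NA data were given by Doosti and Chaubey [11], Liu and Xu [19], and Kou and Chesneau [17]. Xu [25] stated that linear and hard thresholding estimators keep the rates of [10] for every ND sample. The proof writes a wavelet as a difference of nonnegative increasing functions and treats these as square integrable, which they cannot be. This leaves the question behind that work: what does negative dependence cost, and which form of it costs nothing?

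We answer it for all three notions and in every dimension. Let $1\le r,q\le\infty$, $s>d/r$ and $I=(0,1)$. Let $\mathcal F$ be the set of densities supported in $[0,1]^d$ with $\|f\|_{B^s_{r,q}(\mathbb R^d)}\le L$. We take $L$ so large that $\mathcal F$ contains a smooth density $f_0$, positive on $I^d$, of norm at most $L/2$. For $\mathrm M\in\{\mathrm{ND},\mathrm{NA},\mathrm{NR}\}$ put

$$\mathcal R_n(\mathrm M)=\inf_{\hat f}\ \sup\ \big(\mathbf E\|\hat f-f\|_p^p\big)^{1/p}.$$

The supremum runs over all joint laws of type M whose marginals have a common density $f\in\mathcal F$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, of the resolution level and of the joint law, and $a\sim b$ means $a\lesssim b\lesssim a$. Set

$$\delta=\frac1r-\frac1p,\qquad p_1=\frac{2s+d+1}{s+(d+1)/r},\qquad p_2=\frac{r(s+d)}{d},\qquad p_3=\frac{r(2s+d)}{d}.$$

Then $1<p_1<p_2$.

**Theorem 1.1** *For $1\le p<\infty$, the order of $\mathcal R_n(\mathrm M)$ is as follows.*

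| M | Range of $p$ | Order of $\mathcal R_n(\mathrm M)$ |
|---|---|---|
| ND | $p<p_2$ | $n^{-\frac{s}{2s+2d}}$ |
| ND | $p>p_2$ | $(\ln n/n)^{\frac{s-d\delta}{2s+2d-2d/r}}$ |
| NA | $p<p_1$ | $n^{-\frac{s}{2s+d+1}}$ |
| NA | $p_1<p<p_2$ | $n^{-\frac{s-(d-1)\delta}{2s+2d-2(d-1)/r}}$ |
| NA | $p>p_2$ | $(\ln n/n)^{\frac{s-d\delta}{2s+2d-2d/r}}$ |
| NR | $p<p_3$ | $n^{-\frac{s}{2s+d}}$ |
| NR | $p>p_3$ | $(\ln n/n)^{\frac{s-d\delta}{2s+d-2d/r}}$ |

*For $d=1$ the first two NA rows merge. At the remaining boundary values of $p$, $n^{-\gamma}\lesssim\mathcal R_n(\mathrm M)\lesssim(\ln n)^{3/2}n^{-\gamma}$, where $\gamma$ is the common value of the two adjacent exponents.*

Thus, for small $p$, orthant dependence doubles the dimension and association adds one to it. Negative regression costs nothing for any $p$: its rows are the independent-sample rates.

The key to the NR case is Theorem 2.1, which removes monotonicity from the Bernstein and Rosenthal inequalities. The closest concentration results are those of Garbe and Vondrák [13], for binary NR variables, and of Kaufman, Kyng and Soldà [16], for binary variables under an $\ell_\infty$ bound on influences. Every function of one binary variable is monotone, so the difficulty posed by wavelets does not arise there.

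We use tensor products $\psi^e$ of compactly supported Daubechies functions of smoothness greater than $\max(s,1)$. For $\lambda=(j,e,k)$ write $\psi_\lambda(x)=\psi^e(2^jx-k)$, so that the functions $2^{jd/2}\psi_\lambda$ are orthonormal. Let $\Lambda_j$ index the wavelets of level $j\geq0$ whose supports meet the cube, with the scaling functions included in $\Lambda_0$. Put $\theta_\lambda=\int f\psi_\lambda$ and $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$. Two known results are needed.

**Theorem 1.2** (Meyer [20]) *Every $f\in\mathcal F$ satisfies $\|f\|_\infty\lesssim1$ and $f=\sum_j2^{jd}\sum_{\lambda\in\Lambda_j}\theta_\lambda\psi_\lambda$. There is a constant $C_0$ such that*

$$\|\theta_j\|_r\le R_j:=C_02^{-j(s+d-d/r)}.$$

*Moreover, for every vector $v$,*

$$\Big\|2^{jd}\sum_{\lambda\in\Lambda_j}v_\lambda\psi_\lambda\Big\|_p\lesssim2^{jd(1-1/p)}\|v\|_p .$$

In particular, the levels above $J$ contribute $O(2^{-Js'})$ in $L^p$, where $s'=s-d\delta_+$.

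**Theorem 1.3** (Hoeffding's inequality, see [12]) *If $Y_1,\dots,Y_n$ are negatively dependent and $|Y_i|\le1$, then $\mathbf E\exp(t\sum(Y_i-\mathbf EY_i))\le e^{nt^2/2}$ for all real $t$. Hence the $L^u$ norm of $n^{-1}\sum(Y_i-\mathbf EY_i)$ is at most $C\sqrt{u/n}$ for $u\ge2$.*

## 2 Linear estimators

The linear estimator is

$$\hat f^{\rm lin}=\sum_{j=0}^J2^{jd}\sum_{\lambda\in\Lambda_j}y_\lambda\psi_\lambda,\qquad y_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i).$$

To control the errors $\xi_\lambda=y_\lambda-\theta_\lambda$, we first prove general inequalities for NR samples. Identical distribution is not needed until Lemma 2.3.

The first lemma is a form of spectral independence in the sense of [1]. Its proof is of Perron–Frobenius type. For two variables, the idea of locating the extreme correlation among monotone functions is classical; see Schriever [22].

**Lemma 2.1** *Let the sample be NR. For every $S$, almost every $x_S$, and all bounded Borel functions $g_i$,*

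$$\operatorname{Var}\Big(\sum_ig_i(X_i)\,\Big|\,X_S=x_S\Big)\le2\sum_i\operatorname{Var}\big(g_i(X_i)\mid X_S=x_S\big).$$

*Proof* Work under the conditional law and discard the indices in $S$. For almost every $x_S$, each $X_j$ is then stochastically decreasing in each other $X_i$. If $d\ge2$, each $X_i$ also has a positive density on $I^d$.

Let $\mathcal H$ be the Hilbert space of tuples $g=(g_i)$ with $\mathbf Eg_i(X_i)=0$ and $\|g\|^2=\sum\mathbf Eg_i(X_i)^2<\infty$. Define

$$(Ag)_i(x)=-\sum_{j\ne i}\mathbf E\big(g_j(X_j)\mid X_i=x\big).$$

The operator $A$ is bounded and self-adjoint, and $\langle g-Ag,g\rangle=\operatorname{Var}\sum g_i(X_i)\ge0$. Its spectrum therefore lies in $(-\infty,1]$. We must show that it lies in $[-1,1]$.

Let $\mathcal C$ be the closure in $\mathcal H$ of the tuples of bounded increasing Borel functions. A bounded function that is increasing on a set of full measure agrees almost everywhere with such a function. This is immediate for $d=1$, and for $d\ge2$ it follows because monotone functions are continuous Lebesgue almost everywhere. Hence the regression property gives $A\mathcal C\subset\mathcal C$. The cone $\mathcal C$ spans a dense subspace, since the indicators of upper orthants do.

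The dual cone $\mathcal C^*=\{w:\langle v,w\rangle\ge0\text{ for all }v\in\mathcal C\}$ also spans a dense subspace. Indeed, if $g\perp\mathcal C^*$, then $g\in\mathcal C\cap(-\mathcal C)$ by the bipolar theorem. Passing to almost everywhere convergent subsequences, we find a set of full measure on which $g_i(x)=g_i(y)$ whenever $x\le y$. Any two points of this set have a common upper bound in it; for $d\ge2$ this uses the positive density. So $g_i$ is constant, and therefore zero.

Now take $v\in\mathcal C$ and $w\in\mathcal C^*$. All the numbers $c_k=\langle A^kv,w\rangle$ are nonnegative, so

$$\frac{k^k}{k!}\,c_k\le\langle e^{kA}v,w\rangle\le e^k\|v\|\|w\|.$$

By Stirling's formula, $c_k=O(\sqrt k)$. The $c_k$ are the moments of the signed measure $\tau=\langle\Pi(\cdot)v,w\rangle$, where $\Pi$ is the spectral resolution of $A$. Thus the Cauchy transform of $\tau$, which equals $\sum c_kz^{-k-1}$ for large $|z|$, extends analytically to $|z|>1$. By Stieltjes inversion, $\tau$ vanishes outside $[-1,1]$. Both cones span dense subspaces, so $\Pi((-\infty,-1))=0$. □

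For a law $\mu$ of $(X_1,\dots,X_n)$, let $K(\mu)$ be the least $K$ such that

$$\operatorname{Var}_\mu\Big(\sum g_i(X_i)\,\Big|\,X_S=x_S\Big)\le K\sum\mathbf E_\mu\big(g_i(X_i)^2\mid X_S=x_S\big)$$

for every $S$, almost every $x_S$, and all bounded Borel $g_i$. Always $K(\mu)\le n$, and NR gives $K(\mu)\le2$.

An exponential tilt may destroy NR. The next lemma shows that the variance bound survives it. The proof adapts to general state spaces the representation of an external field by random conditioning [6, 7] and the trickle-down argument of [5].

**Lemma 2.2** *Suppose that $K(\mu)\le2$ and $0\le h_i\le1$. Let $\mu_t$ have density proportional to $\exp(t\sum h_i(x_i))$ with respect to $\mu$. Then $K(\mu_t)\le2/(1-2t)$ for $0\le t<1/2$.*

*Proof* We first show that, for any $\mu$ and $0<\varepsilon<1$,

$$K(\mu_\varepsilon)\le K(\mu)+\varepsilon K(\mu_\varepsilon)^2+n^3\varepsilon^2.\tag{1}$$

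Conditioning on $X_S$ commutes with tilting and almost surely does not increase $K$. So it suffices to bound the unconditional variance of $G=\sum g_i(X_i)$ when $X$ has law $\mu_\varepsilon$.

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $X$. Put

$$R=\{i:U_i<1-e^{-\varepsilon h_i(X_i)}\}\subset R'=\{i:U_i<\varepsilon\}.$$

Then $\mathbf P(R=S,X\in dx)$ is proportional to $\prod_{i\in S}(e^{\varepsilon h_i(x_i)}-1)\,\mu(dx)$. Given $(R,X_R)$, the law of $X$ is therefore the corresponding conditional law of $\mu$. Consequently

$$\mathbf E\operatorname{Var}(G\mid R,X_R)\le K(\mu)\sum\mathbf Eg_i(X_i)^2.\tag{2}$$

The pair $(R,X_R)$ is a function of $(U,X_{R'})$, and $U$ is independent of $X$. Hence

$$\operatorname{Var}\mathbf E(G\mid R,X_R)\le\sum_S\mathbf P(R'=S)\operatorname{Var}\mathbf E(G\mid X_S)\le\varepsilon W+n^2\varepsilon^2\operatorname{Var}G,\tag{3}$$

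where $W=\sum_j\operatorname{Var}\mathbf E(G\mid X_j)$. With $\varphi_j=\mathbf E(G\mid X_j)-\mathbf EG$, we have

$$W=\operatorname{Cov}\Big(G,\sum\varphi_j\Big)\le\big(K(\mu_\varepsilon)\,W\operatorname{Var}G\big)^{1/2},$$

so $W\le K(\mu_\varepsilon)\operatorname{Var}G$. Add (2) and (3). On the right-hand side use $\operatorname{Var}G\le K(\mu_\varepsilon)\sum\mathbf Eg_i(X_i)^2$ and $K(\mu_\varepsilon)\le n$. This proves (1).

Take $\varepsilon=t/N$ and $K_l=K(\mu_{l\varepsilon})$. Since all $K_l\le n$, inequality (1) gives first $K_{l+1}\le K_l+O_n(\varepsilon)$ and then

$$K_{l+1}\le K_l+\varepsilon K_l^2+O_n(\varepsilon^2).$$

The function $y(t)=2/(1-2t)$ satisfies $y(t+\varepsilon)\ge y(t)+\varepsilon y(t)^2$. Hence $D_l=(K_l-y(l\varepsilon))_+$ satisfies $D_0=0$ and $D_{l+1}\le(1+2n\varepsilon)D_l+O_n(\varepsilon^2)$. So $D_N\to0$ as $N\to\infty$. □

**Theorem 2.1** *Let the sample be NR, and let $g_i$ be arbitrary Borel functions with $\mathbf Eg_i(X_i)=0$. Put $G=\sum g_i(X_i)$ and $V=\sum\mathbf Eg_i(X_i)^2$.*

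(i) *If $\sup g_i-\inf g_i\le M$ for all $i$, then*

$$\ln\mathbf Ee^{tG}\le\frac{Vt^2}{1-2Mt}\quad\Big(0\le t<\frac1{2M}\Big),\qquad \mathbf P\big(G>2\sqrt{Vx}+2Mx\big)\le e^{-x}\quad(x>0).$$

(ii) *For $p\ge2$ there is a constant $C_p$, depending only on $p$, such that*

$$\mathbf E|G|^p\le C_p\Big(V^{p/2}+\sum\mathbf E|g_i(X_i)|^p\Big).$$

*Proof* (i) We may assume $M=1$, so that $|g_i|\le1$. Let $\mathbf E_t$ denote expectation under the law tilted by $e^{tG}$. Lemma 2.2, with $h_i=g_i-\inf g_i$, shows that this law has $K\le2/(1-2t)$.

Put $V(t)=\sum\mathbf E_tg_i(X_i)^2$. By the Cauchy–Schwarz inequality and $g_i^4\le g_i^2$,

$$V'(t)=\operatorname{Cov}_t\Big(G,\sum g_i(X_i)^2\Big)\le\frac{2}{1-2t}V(t).$$

Thus $V(t)\le V/(1-2t)$. The function $\Psi(t)=\ln\mathbf Ee^{tG}$ has $\Psi(0)=\Psi'(0)=0$ and

$$\Psi''(t)=\operatorname{Var}_tG\le\frac{2V}{(1-2t)^2}.$$

Integrating gives $\Psi'(t)\le2Vt/(1-2t)$ and then $\Psi(t)\le Vt^2/(1-2t)$. The tail bound is the standard consequence [4, Sect. 2.4].

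(ii) Normalize so that $V=1$. By (i), the centered sum of the variables $g_i(X_i)\mathbf 1\{|g_i(X_i)|\le1\}$ has $p$th moment at most $C_p$. The remaining sum has mean at most $1$ in absolute value. It is bounded in absolute value by $2\sum_{k\ge0}2^kY_k$, where

$$Y_k=\#\{i:2^k<|g_i(X_i)|\le2^{k+1}\},\qquad \mathbf EY_k\le1.$$

Applying (i) to indicators gives $\mathbf Ee^{Y_k/4}\le e^{\mathbf EY_k}$. Hence $\mathbf EY_k^{2p}\le C_p\mathbf E(e^{Y_k/4}-1)\le 2C_p\mathbf EY_k$.

Let $B=\max_k2^kY_k^2$. Then $Y_k=0$ if $2^k>B$, and $2^kY_k\le(2^kB)^{1/2}$ otherwise. Thus $\sum2^kY_k\le4B$. Finally,

$$\mathbf EB^p\le\sum_k2^{kp}\mathbf EY_k^{2p}\le 2C_p\sum_k2^{kp}\mathbf EY_k\le 2C_p\sum_i\mathbf E|g_i(X_i)|^p.\qquad\square$$

**Remark 2.1** The coefficient of $\sqrt{Vx}$ in (i) cannot be reduced. Take many independent pairs $(U,1-U)$, with $U$ uniform, and a function $g$ symmetric about $1/2$. Then $G$ is asymptotically normal with variance $2V$.

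We return to samples with common density $f\in\mathcal F$. Partition $\Lambda_j$ into *blocks*. Under ND and NR each block is a single index. Under NA a block consists of all indices with a given value of $k_1+\dots+k_d$. Put

$$(\nu,\eta)=(d,0)\ \text{ for ND},\qquad(1,0)\ \text{ for NA},\qquad(d,d/2)\ \text{ for NR}.$$

In each case there are $O(2^{j\nu})$ blocks, each with $O(2^{j(d-\nu)})$ elements. Write $\xi_B=(\xi_\lambda)_{\lambda\in B}$.

**Lemma 2.3** *Let $u\ge2$ and $u2^{jd}\lesssim n$. For every block $B\subset\Lambda_j$,*

$$\big(\mathbf E\|\xi_B\|_2^u\big)^{1/u}\lesssim2^{-j\eta}\sqrt{u/n},$$

*with a constant independent of $u$.*

*Proof* Under NR, apply Theorem 2.1(i) to $\pm(\psi_\lambda-\theta_\lambda)$. Here $M\lesssim1$ and $V\lesssim n2^{-jd}$. The $L^u$ norm of $\xi_\lambda$ is thus $O(\sqrt{u2^{-jd}/n}+u/n)$, and the first term dominates.

Under ND, write

$$\psi_\lambda(x)=\int\mathbf 1\{x>t\}\,\partial_1\cdots\partial_d\psi_\lambda(t)\,dt.$$

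The $L^1$ norm of this mixed derivative does not depend on $j$ or $k$. The claim follows from Minkowski's inequality and Theorem 1.3, applied to the indicators.

Under NA, let $B$ be the block $\{k_1+\dots+k_d=\ell\}$. Let $g=\sum_{\lambda\in B}a_\lambda\psi_\lambda$ with $a_\lambda=\pm1$. The supports have bounded overlap, so there are constants $C_1,C_2$ with the following properties:

* $|g|\le C_1$, and all partial derivatives of $g$ are bounded by $C_12^j$;
* $g$ vanishes unless $z(x):=2^j(x_1+\dots+x_d)-\ell$ lies in $[-C_2,C_2]$.

Let $H(x)$ be $C_1$ times the projection of $z(x)$ onto $[-C_2,C_2]$. Both $H$ and $H+g$ are increasing and bounded by a constant. Applying Theorem 1.3 to each gives

$$\mathbf E\Big|\sum_{\lambda\in B}a_\lambda\xi_\lambda\Big|^u\le\big(C\sqrt{u/n}\big)^u.$$

Average over all choices of signs. By Jensen's inequality, the average of $|\sum a_\lambda\xi_\lambda|^u$ is at least $\|\xi_B\|_2^u$. □

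**Theorem 2.2** *Put $\kappa=d-\eta-(d-\nu)/\max(p,2)$ and choose $2^J\sim n^{1/(2s'+2\kappa)}$. Uniformly over samples of the given type with density $f\in\mathcal F$,*

$$\big(\mathbf E\|\hat f^{\rm lin}-f\|_p^p\big)^{1/p}\lesssim n^{-s'/(2s'+2\kappa)}.$$

*Proof* Since $\kappa\ge d/2$, we have $2^{Jd}\lesssim n$. Within a block, $\|\xi_B\|_p\lesssim2^{j(d-\nu)(1/p-1/2)_+}\|\xi_B\|_2$. By Lemma 2.3 with $u=\max(p,2)$ and Theorem 1.2, level $j$ contributes $O(2^{j\kappa}n^{-1/2})$. Sum over $j\le J$ and add the bias $O(2^{-Js'})$. □

## 3 Nonlinear estimators

Under NA, Lemma 2.3 bounds the total noise in a block but does not say how it is shared among the coefficients. We therefore use a minimum distance estimator instead of a common threshold. The analysis follows the optimal recovery approach of Donoho et al. [9].

For a vector $v$ indexed by $\Lambda_j$, let $\|v\|_{a,b}=(\sum_B\|v_B\|_b^a)^{1/a}$. Choose $2^{Jd}\sim n/\ln n$. For a parameter $u\ge\max(p,2)$, take a measurable selection

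$$\hat\theta_j\in\operatorname*{arg\,min}_{\|v\|_r\le R_j}\|y_j-v\|_{u,2},\qquad y_j=(y_\lambda)_{\lambda\in\Lambda_j},$$

and define

$$\hat f^{\rm non}=\sum_{j=0}^J2^{jd}\sum_{\lambda\in\Lambda_j}\hat\theta_\lambda\psi_\lambda.$$

Introduce the quantities

$$\begin{aligned}s_1&=s,& b_1&=s+(d+\nu)/2-\eta,\\ s_2&=s-(d-\nu)\delta,& b_2&=s+d-(d-\nu)/r-\eta,\\ s_3&=s-d\delta,& b_3&=s+d-d/r-\eta.\end{aligned}$$

They are all positive. Put $\gamma_i=s_i/(2b_i)$ and $\gamma=\min\gamma_i$, so that $0<\gamma<1/2$. The $\gamma_i$ are the exponents in Theorem 1.1. When $\nu=d$, the indices $1$ and $2$ give the same pair $(s_i,b_i)$, and we count them as one.

**Theorem 3.1** *For a suitable $u$, uniformly over samples of the given type with density $f\in\mathcal F$,*

$$\big(\mathbf E\|\hat f^{\rm non}-f\|_p^p\big)^{1/p}\lesssim\begin{cases}n^{-\gamma},&\text{if the minimum is attained only at }i=1\text{ or only at }i=2,\\ (\ln n/n)^{\gamma},&\text{if it is attained only at }i=3,\\ \ln n\,(\ln n/n)^{\gamma},&\text{otherwise.}\end{cases}$$

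*Proof* The levels above $J$ contribute $O((\ln n/n)^{s'/d})$. This is negligible: $s'$ equals $s_1$ or $s_3$, and $2b_1,2b_3>d$, so $s'/d>\gamma$.

Fix $j\le J$ and put $v=\hat\theta_j-\theta_j$. Since $\theta_j$ is admissible in the minimization,

$$\|v\|_r\le2R_j,\qquad\|v\|_{u,2}\le2\|y_j-\theta_j\|_{u,2}.$$

For $0\le\vartheta\le1$, define $a$ and $b$ by $1/a=(1-\vartheta)/u+\vartheta/r$ and $1/b=(1-\vartheta)/2+\vartheta/r$. Hölder's inequality, within blocks and then across blocks, gives

$$\|v\|_p\lesssim2^{j\nu(1/p-1/a)_+}\,2^{j(d-\nu)(1/p-1/b)_+}\,\|v\|_{u,2}^{1-\vartheta}\|v\|_r^{\vartheta}.\tag{4}$$

We shall always have $u\lesssim\ln n$. By Lemma 2.3, the $L^u$ norm of the random variable $\|y_j-\theta_j\|_{u,2}$ is then $O(2^{j\nu/u-j\eta}\sqrt{u/n})$. Inserting this in (4), the total exponent of $2^{j\nu}$ becomes

$$(1/p-1/a)_++(1-\vartheta)/u=\max\{1/p-\vartheta/r,\ (1-\vartheta)/u\}.$$

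We may replace this exponent by $(1/p-\vartheta/r)_+$ in two situations. The first is $(1-\vartheta)/u\le1/p-\vartheta/r$. The second is $u\ge\ln n$, when only a constant factor is lost. In either situation, Theorem 1.2 shows that the contribution $\Delta_j$ of level $j$ to the risk satisfies

$$\Delta_j\lesssim(u/n)^{(1-\vartheta)/2}\,2^{j\Phi(\vartheta)},\tag{5}$$

where

$$\Phi(\vartheta)=d-\frac dp-\vartheta\Big(s+d-\frac dr\Big)-(1-\vartheta)\eta+\nu\Big(\frac1p-\frac\vartheta r\Big)_++(d-\nu)\Big(\frac1p-\frac\vartheta r-\frac{1-\vartheta}2\Big)_+.$$

The argument of the second positive part never exceeds that of the first. So both are active, or only the first is, or neither is. These three cases give $i=1,2,3$ respectively in

$$\Phi(\vartheta)=\max_i\{(1-\vartheta)b_i-s_i\}.$$

The unique zero of $\Phi$ is $\vartheta_*=1-2\gamma\in(0,1)$.

If $\gamma_3>\gamma$, then $1/p-\vartheta_*/r>0$. We take for $u$ a constant so large that the first situation holds for all $\vartheta$ near $\vartheta_*$. If $\gamma_3=\gamma$, we take $u=\max(p,2,\ln n)$.

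Suppose that a single index $i$ attains the minimum. Near $\vartheta_*$, the function $\Phi$ coincides with the $i$th line. Use (5) with $\vartheta=\vartheta_*\pm\zeta$ for a small fixed $\zeta>0$. This gives

$$\Delta_j\lesssim(u/n)^\gamma\min(x_j^{\zeta},x_j^{-\zeta}),\qquad x_j=2^{jb_i}\sqrt{u/n}.$$

The sum over $j$ is $O((u/n)^\gamma)$. If the minimum is not unique, use $\vartheta=\vartheta_*$ at each of the $O(\ln n)$ levels. □

It remains to locate the regimes. The minimum is attained only at $i=3$ exactly when $\vartheta_*>r/p$. For $r<p$ we have

$$\Phi(r/p)=d-\eta-(r/p)(s+d-\eta).$$

So the condition is $p>p_2$ under ND and NA, and $p>p_3$ under NR, with a tie at equality.

Under NA with $d\ge2$, evaluate the argument of the second positive part at $\vartheta=1-2\gamma_1=(d+1)/(2s+d+1)$. It equals $1/p-1/p_1$. Hence $\gamma_1<\gamma_2$ for $p<p_1$, and $\gamma_1>\gamma_2$ for $p>p_1$. This proves the upper bounds in Theorem 1.1.

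## 4 Lower bounds

We construct samples in which a strong random perturbation at a fine scale is concealed by a weak negative correlation at a coarse scale.

Let $c_0>0$ be the minimum of $f_0$ on $[1/6,5/6]^d$. Divide $Q=[1/3,2/3]^d$ into cubes $Q_k$, $k\in\{0,\dots,m-1\}^d$, of side $h=1/(3m)$. Fix a smooth function $\omega$, compactly supported in $(0,1)$, with $\int\omega=0$ and $\|\omega\|_\infty=1$. Let $\chi_k$ be the function $\prod_{l=1}^d\omega(x_l)$ translated and rescaled to $Q_k$. For a nonempty set $\Gamma$ of indices and $\sigma\in\{0,1\}^\Gamma$, put

$$f_\sigma=f_0+\alpha\sum_{k\in\Gamma}\sigma_k\chi_k.$$

Set $D=1$ for ND and $D=h^{-d}$ for NR. For NA, let $D$ be the number of diagonal lines $k+\mathbb Z(1,\dots,1)$ that meet $\Gamma$. This number is at most $dm^{d-1}$.

**Lemma 4.1** *There is $c>0$ with the following property. Let $n\ge2$, $T\ge1$ and*

$$0<\alpha\le c\min\{1,\ Th^{-d}(nD)^{-1/2}\}.$$

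*For each $\sigma$ there is a strictly stationary sequence of the given type, with marginal density $f_\sigma$ and positive finite-dimensional densities, such that the laws $P_\sigma$ of the first $n$ terms satisfy*

$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le T^2\sum_k|\sigma_k-\sigma'_k|.\tag{6}$$

*Proof* For NR, take independent observations. The divergence is at most $2c_0^{-1}n\alpha^2h^d\sum|\sigma_k-\sigma'_k|$, which gives (6). We now treat ND and NA.

*Construction.* Let $\pi_-$ and $\pi_+$ be the uniform densities on $(1/6,1/3)^d$ and $(2/3,5/6)^d$, and put $a=6^{-d}c_0$. Define

$$H(z)=\tfrac12\tanh(z/2),\qquad \beta(w)=T\tanh(w/T).$$

Then $|H|\le1/2$, $|H''|\le H'\le1/4$, $|\beta|\le T$ and $|\beta'|\le1$. For $z\in\mathbb R$ and $w\in\mathbb R^\Gamma$, set

$$f_{z,w}=f_0+aH(z)(\pi_+-\pi_-)+\varepsilon H'(z)\sum_{k\in\Gamma}\beta(w_k)\chi_k,$$

where

$$\varepsilon T\le\frac a{2d},\qquad\varepsilon h^d\sqrt D\le\frac{a}{2\sqrt{2n}}.\tag{7}$$

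Each $f_{z,w}$ is a density lying between $f_0/2$ and $3f_0/2$.

Let $\rho=1-1/n$. Let $(Z_i)$ be a centered stationary Gaussian sequence with unit variance and

$$\operatorname{Cov}(Z_i,Z_j)=-\frac{\rho^{|i-j|}}{2n}\qquad(i\ne j).$$

It exists because the off-diagonal entries in each row have absolute sum $(n-1)/n<1$. Independently, let $(W_{ik})_i$, $k\in\Gamma$, be independent stationary Gaussian sequences with means $T\sigma_k$ and covariances $\rho^{|i-j|}$. Given all these variables, draw the $X_i$ independently with densities $f_{Z_i,W_i}$.

*Marginals and divergence.* Let $N$ be standard normal. Since $H$ and $\beta$ are odd, $X_i$ has density $f_\sigma$ with

$$\alpha=\varepsilon T\cdot\mathbf EH'(N)\cdot\mathbf E\tanh(1+N/T).$$

The last factor is positive and continuous as a function of $1/T\in[0,1]$. So $\alpha\sim\varepsilon T$, and (7) holds when $c$ is small.

The observations are obtained from $W_1,\dots,W_n$ by a randomization that does not depend on $\sigma$. By the autoregressive representation, changing one mean by $T$ produces the divergence

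$$\frac{T^2}2\Big(1+(n-1)\frac{1-\rho}{1+\rho}\Big)\le T^2.$$

This proves (6).

*Dependence.* Let $F(X_S)$ and $G(X_{S'})$ be bounded and increasing, with $S,S'$ finite and disjoint. In the ND case, we only consider increasing functions of the indicators $\mathbf 1\{X_i>x_i\}$, or of the indicators $1-\mathbf 1\{X_i\le x_i\}$. Once their covariances are shown to be nonpositive, these indicators are NA and therefore negatively dependent.

Let $\bar F$ and $\bar G$ be the conditional expectations given $(Z,W)$. They are smooth functions with bounded gradients. Conditional independence gives $\operatorname{Cov}(F,G)=\operatorname{Cov}(\bar F,\bar G)$. We claim that, for $i\in S$,

$$\|\nabla_{w_i}\bar F\|_2\le(2n)^{-1/2}\,\partial_{z_i}\bar F.\tag{8}$$

Integrating out the other observations gives $\bar F=\int g\,f_{z_i,w_i}$, where $g$ is increasing and does not depend on $(z_i,w_i)$. Put $\Delta=\int g(\pi_+-\pi_-)$. This is at least the oscillation of $g$ on $Q$.

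Since $\int\chi_k=0$, we have $|\int g\chi_k|\le h^d\operatorname{osc}_{Q_k}g$. Along a diagonal line, the top corner of each cube is the bottom corner of the next. The oscillations along such a line therefore sum to at most $\Delta$. Hence

$$\sum_{k\in\Gamma}\Big|\int g\chi_k\Big|\le dm^{d-1}h^d\Delta\le d\Delta,\qquad\sum_{k\in\Gamma}\Big(\int g\chi_k\Big)^2\le Dh^{2d}\Delta^2.\tag{9}$$

In the ND case, the second bound with $D=1$ needs one more observation. There $g$ is an affine function of the indicator of an orthant. Since $\int\omega=0$, the integral of $\chi_k$ over that orthant vanishes unless its corner is interior to $Q_k$. So at most one term is nonzero.

From (7) and (9),

$$\partial_{z_i}\bar F\ge H'(z_i)(a-d\varepsilon T)\Delta\ge\tfrac a2H'(z_i)\Delta,\qquad\|\nabla_{w_i}\bar F\|_2\le\varepsilon h^d\sqrt D\,H'(z_i)\Delta.$$

This proves (8). The same bound holds for $\bar G$.

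We now use the Gaussian covariance identity [14], following the interpolation method of Pitt [21]. Let $Y$ be the vector of the relevant $Z$ and $W$ variables. Let $Y^t$ have the same law, be jointly Gaussian with $Y$, and have cross-covariance $t\operatorname{Cov}(Y)$. Then

$$\operatorname{Cov}(\bar F,\bar G)=\int_0^1\sum_{i\in S,\,j\in S'}\rho^{|i-j|}\,\mathbf E\Big[\big\langle\nabla_{w_i}\bar F(Y),\nabla_{w_j}\bar G(Y^t)\big\rangle-\frac{\partial_{z_i}\bar F(Y)\,\partial_{z_j}\bar G(Y^t)}{2n}\Big]dt.$$

By (8), every bracket is nonpositive. □

**Theorem 4.1** *For each of the three types and every $1\le p<\infty$,*

$$\mathcal R_n(\mathrm M)\gtrsim\max\{n^{-\gamma_1},\ n^{-\gamma_2},\ (\ln n/n)^{\gamma_3}\}.$$

*This remains true when the supremum is restricted to initial segments of strictly stationary sequences with positive finite-dimensional densities.*

*Proof* We use hypotheses $\sigma$ with at most $m^t$ nonzero entries, where $t\in\{d,1,0\}$. For an integer $l>s$, the interpolation inequality $\|g\|_{B^s_{r,q}}\lesssim\|g\|_r^{1-s/l}\|g\|_{W^l_r}^{s/l}$ (see [2]) gives

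$$\Big\|\sum\sigma_k\chi_k\Big\|_{B^s_{r,q}}\lesssim h^{-s+(d-t)/r}.$$

Take $\alpha=c'h^{s-(d-t)/r}$ with $c'$ small. Then $f_\sigma\in\mathcal F$. Since $s>d/r$, Lemma 4.1 applies, for small $c'$, whenever

$$h^{s+d-(d-t)/r}\sqrt D\lesssim Tn^{-1/2}.\tag{10}$$

*Dense case, $t=d$.* Let $\Gamma$ contain all indices and take $T=1$. Then $D\sim1$, $h^{1-d}$ and $h^{-d}$ under ND, NA and NR respectively. So (10) holds with $h^{b_1}\sim n^{-1/2}$.

By (6) and Pinsker's inequality, hypotheses differing in one entry have total variation distance at most $1/\sqrt2$. Assouad's argument [24], applied to the loss on each $Q_k$, bounds the risk below by a multiple of

$$\alpha(h^d|\Gamma|)^{1/p}\sim h^s\sim n^{-\gamma_1}.$$

*Intermediate case, $t=1$.* This is needed only under NA. Let $\Gamma$ be the main diagonal and take $T=1$. Then $|\Gamma|=m$ and $D=1$, so (10) holds with $h^{b_2}\sim n^{-1/2}$. The same argument gives the lower bound

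$$\alpha h^{(d-1)/p}\sim h^{s_2}\sim n^{-\gamma_2}.$$

*Sparse case, $t=0$.* Let $\Gamma$ again be the main diagonal, and use the $m$ hypotheses with exactly one nonzero entry. Take $T^2=(\ln m)/4$. Condition (10) holds with $h^{b_3}\sim(\ln n/n)^{1/2}$, and $T\ge1$ for large $n$.

All pairwise divergences are at most $(\ln m)/2$. By Fano's inequality [24], every test has average error probability at least $1/4$ for large $n$. The densities are separated in $L^p$ by a multiple of

$$\alpha h^{d/p}\sim h^{s_3}\sim(\ln n/n)^{\gamma_3}.$$

This gives the last bound. □

Theorems 3.1 and 4.1 together prove Theorem 1.1.

**Remark 4.1** For $d=1$, Theorem 4.1 shows that Theorem 3.1 of [25], and its Theorem 2.1 for $r\ge p$, cannot hold for ND samples with constants independent of the joint law. Dependence enters those proofs only through Lemmas 2.2, 3.1 and 3.3 of [25]. Under NR, all three lemmas follow from our Theorem 2.1. The linear and hard thresholding estimators studied there are thus justified under negative regression.

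**Remark 4.2** In the middle NA regime, the least favorable perturbations lie along an increasing line. This regime has no counterpart for independent data, and it occurs even for Hölder classes. If $r=\infty$, $d\ge2$ and $p>2+(d+1)/s$, the exponent is $(s+(d-1)/p)/(2s+2d)$, which depends on $p$.

**Remark 4.3** Some condition on the support is necessary in the definition of NR when $d\ge2$. Choose one of two incomparable cubes by a coin toss, and draw the whole sample independently from a smooth density on that cube. The conditional laws are monotone on the support, but the bias of the coin cannot be estimated. Positivity does not explain the differences among the three types, since all the samples in Lemma 4.1 have it.

**Remark 4.4** The estimator $\hat f^{\rm non}$ uses the type of dependence and the parameters $s,r,p,L$. We do not treat adaptation, and we do not determine the logarithmic factor at the critical values of $p$ in general. For $r\ge p$, with $p\le2$ in the NA case, Theorems 2.2 and 4.1 show that $\hat f^{\rm lin}$ attains the exact order. This includes the critical NA case $p=r=2$.

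## References

1. Anari, N., Liu, K., Oveis Gharan, S.: Spectral independence in high-dimensional expanders and applications to the hardcore model. In: Proc. FOCS (2020)
2. Bergh, J., Löfström, J.: Interpolation Spaces. Springer, Berlin (1976)
3. Block, H.W., Savits, T.H., Shaked, M.: Some concepts of negative dependence. Ann. Probab. **10**, 765–772 (1982)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
5. Chen, X., Chen, Z., Chen, Z., Yin, Y., Zhang, X.: Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406 (2025)
6. Chen, X., Feng, W., Yin, Y., Zhang, X.: Rapid mixing of Glauber dynamics via spectral independence for all degrees. In: Proc. FOCS (2021)
7. Chen, Y., Eldan, R.: Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163 (2022)
8. Delyon, B., Juditsky, A.: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215–228 (1996)
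9. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Wavelet shrinkage: asymptopia? J. R. Stat. Soc. B **57**, 301–369 (1995)
10. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508–539 (1996)
11. Doosti, H., Chaubey, Y.P.: Wavelet linear density estimation for negatively dependent random variables. Curr. Dev. Theory Appl. Wavelets **1**, 57–64 (2007)
12. Dubhashi, D., Ranjan, D.: Balls and bins: a study in negative dependence. Random Struct. Algorithms **13**, 99–124 (1998)
13. Garbe, K., Vondrák, J.: Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084 (2018)
14. Houdré, C., Pérez-Abreu, V., Surgailis, D.: Interpolation, correlation identities, and inequalities for infinitely divisible variables. J. Fourier Anal. Appl. **4**, 651–668 (1998)
15. Joag-Dev, K., Proschan, F.: Negative association of random variables, with applications. Ann. Stat. **11**, 286–295 (1983)
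16. Kaufman, T., Kyng, R., Soldà, F.: Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. arXiv:2111.02177 (2021)
17. Kou, J., Chesneau, C.: Wavelet estimation of regression derivatives for biased and negatively associated data. REVSTAT **20**, 353–371 (2022)
18. Lehmann, E.L.: Some concepts of dependence. Ann. Math. Stat. **37**, 1137–1153 (1966)
19. Liu, Y.M., Xu, J.L.: Wavelet density estimation for negatively associated stratified size-biased sample. J. Nonparametr. Stat. **26**, 537–554 (2014)
20. Meyer, Y.: Wavelets and Operators. Cambridge University Press, Cambridge (1992)
21. Pitt, L.D.: Positively correlated normal variables are associated. Ann. Probab. **10**, 496–499 (1982)
22. Schriever, B.F.: Scaling of order dependent categorical variables with correspondence analysis. Int. Stat. Rev. **51**, 225–238 (1983)
23. Su, Y., Hu, T.: Full negative regression dependence: counterexamples for tail dependence and negative association. arXiv:2609.23313 (2026)
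24. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
25. Xu, J.: Convergence rates of wavelet density estimation for negatively dependent sample. J. Inequal. Appl. (2019)
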